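# PARAMETRIC OR NONPARAMETRIC: MATCHING THE FIC ORACLE AT ALMOST ALL SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The focused information criterion (FIC) tries to find, among a nonparametric estimator and a list of parametric ones, the candidate with the smallest mean squared error for a scalar focus parameter. In regular problems no procedure can match that candidate at every sample size, uniformly in the true distribution. We show that a combination of the candidates can match it at almost all sample sizes, in the sense of logarithmic density. The data are i.i.d. and the models may be non-nested and misspecified. The candidates are assumed uniformly asymptotically linear in fourth mean, with remainders and covariance estimates converging at a polynomial rate. We define regret as the sum, over sample sizes up to $N$, of the positive excess risks. For $k\le\sqrt N$ candidates the minimax regret, over all such lists, is $\log k$ up to powers of $\log\log N$. Lists of growing length $k_n$ can always be matched if and only if $k_n=n^{o(1)}$. For a fixed list the regret is at most $2(v_{\rm np}-\min_jv_j)\log\log N+o(\log\log N)$, where the $v$'s are limiting variances, however the models are related. Under a smoothness condition, the constant is optimal near a distribution at which the best unbiased candidate comes from a correct model.

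**Key words and phrases:** Focused information criterion, minimax regret, model averaging, model selection, oracle inequality.

## 1. Introduction

Criteria aimed at overall fit come with efficiency theorems. Under suitable conditions the selected or averaged estimator is asymptotically as good as the best candidate; see Shibata (1980), Li (1987) and Hansen (2007). The price of not knowing which of $k$ candidates is best is of order $\log k$ (Leung and Barron (2006)). The focused information criterion of Claeskens and Hjort (2003) is aimed at a single parameter instead. Jullum and Hjort (2017) developed it for choosing between non-nested parametric models and a nonparametric alternative; for recent accounts see Claeskens and Hjort (2026) and Hermansen, Hjort and Jullum (2026). To our knowledge there is no corresponding efficiency theorem for this problem.

There is a classical reason. In a regular problem, an estimator of a scalar whose local worst-case risk is asymptotically no larger than that of the efficient nonparametric estimator must be asymptotically equivalent to it (Hájek (1972)). It then gains nothing when a parametric model is true. Estimators that gain fully have unbounded normalised risk; see Yang (2005) and Leeb and Pötscher (2008). The literature has therefore studied how much must be lost, as in Bickel (1984), Brown and Low (1996), Laurent, Ludeña and Prieur (2008), and Armstrong, Kline and Sun (2023).

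These negative results choose a new unfavourable distribution for each sample size. Jullum and Hjort work with one fixed true distribution, and this suggests a different question: at how many sample sizes can a single distribution cause trouble? We show that the number can be made negligible, uniformly over the distribution, even when the list of models is very long.

### 1.1. The oracle and the regret

Let $Y_1,Y_2,\ldots$ be i.i.d. from $G$, in a class $\mathcal G$, and let $\mu=\mu(G)$ be the focus parameter. There are $k\ge2$ candidate estimators $\widehat\mu_{j,n}$, for $j=0,\ldots,k-1$. Candidate $j$ has limiting bias $b_j=b_j(G)$ and limiting variance $v_j=v_j(G)$. Candidate 0 is the nonparametric one, with $b_0=0$ and $v_0=v_{\rm np}$. The FIC estimates each $b_j^2+v_j/n$ and selects the smallest. An oracle knowing $G$ would attain
$$
{\rm mse}^*_n(G)=\min_j\,(b_j^2+v_j/n).
$$
For a sequence of estimators with exact risk ${\rm mse}_n(G)={\rm E}_G(\widehat\mu_n-\mu)^2$, define
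$$
{\rm Reg}_N(G)=\sum_{n\le N}\{{\rm mse}_n(G)-{\rm mse}^*_n(G)\}_+ .\tag{1.1}
$$
The oracle may change model as $n$ grows, and no credit is given for beating it. For every $\varepsilon>0$,
$$
\sum_{n\le N}\frac1n\,\mathbf 1\{{\rm mse}_n>{\rm mse}_n^*+\varepsilon/n\}\le\frac{{\rm Reg}_N}{\varepsilon}.
$$
So if $\sup_G{\rm Reg}_N=o(\log N)$, the sample sizes at which the oracle is missed by $\varepsilon/n$ have logarithmic density zero, uniformly in $G$. We then say that the oracle is *matched at almost all sample sizes*.

### 1.2. Motivating illustration

Take one parametric candidate, suppose its model is true, and let $\kappa=v_0-v_1>0$. By Sections 2 and 5.1 of Jullum and Hjort (2017), the normalised error of the FIC-selected estimator tends to $X+\sqrt\kappa\,Z\,\mathbf 1\{Z^2>2\}$, where $X\sim{\rm N}(0,v_1)$ and $Z\sim{\rm N}(0,1)$ are independent. Since ${\rm E}(Z^2\mathbf 1\{Z^2>2\})\doteq0.5724$, Fatou's lemma gives
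$$
{\rm Reg}_N\ge\{0.572\,\kappa+o(1)\}\log N .
$$
The FIC itself therefore does not match its oracle.

Heuristically, rejecting the model at $\lambda$ standard errors costs about $e^{-\lambda^2/2}$ per unit of $\log n$ while the model is adequate. It costs about $\kappa\lambda^2$ once, when the bias emerges from the noise. This points to $\lambda^2\approx2\log\log N$. The difficulty lies with several models. Each can fail at its own sample size, in a direction that mimics the failure of the others, and charging for each failure gives a regret linear in $k$. With more than $\log N$ models, some model may be failing at every sample size.

### 1.3. The present paper

Section 2 gives the conditions, (C1)–(C2), which are uniform moment versions of asymptotic linearity. Under these, Section 3 proves an oracle inequality with remainder $\log k$, up to powers of $\log\log N$, and shows that $\log k$ is unavoidable. It also determines how fast the list may grow. Section 4 treats a fixed list. There the leading term of the regret bound is the same as if the list held only its least variable member, and under a further condition (C3) this term is exactly optimal. Section 5 has concluding remarks.

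The closest earlier work concerns cumulative prediction loss. Yang (2004) competes with the best fixed candidate. Herbster and Warmuth (1998) and van Erven, Grünwald and de Rooij (2012) compete with a changing one. Those bounds are for signed sums and charge for each switch, whereas (1.1) sums positive parts and our bounds do not count switches. Van der Pas and Grünwald (2018) obtain a $\log\log n$ risk factor for the switch criterion in two nested exponential families. Barron and Hengartner (1998) use cumulative risk to limit superefficiency.

Our constructions use several familiar tools: exponential weights, limited translation (Efron and Morris (1971)), steps of the Frank and Wolfe (1956) type, pairwise tests in the manner of Hausman (1978) and Lepski (1990), and the threshold of Hannan and Quinn (1979). The lower bound in Section 4 follows the constrained risk idea of Brown and Low (1996).

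## 2. Conditions

Write $\|\cdot\|_p$ for the $L^p$ norm under $G$, and $\xi_{j,n}=\sqrt n(\widehat\mu_{j,n}-\mu-b_j)$. We assume that there are a known $K\ge1$ and a $\delta\in(0,1/2]$ such that the following hold for all $G\in\mathcal G$, all $j,l$ and all $n$.

**(C1)** $\xi_{j,n}=n^{-1/2}\sum_{i\le n}\psi_j(Y_i)+\rho_{j,n}$, where $\psi_j=\psi_{j,G}$ has mean zero, $\|\psi_j\|_4\le K$ and $\|\rho_{j,n}\|_4\le Kn^{-\delta}$.

**(C2)** The matrix $V$ with entries $v_{jl}={\rm E}_G\psi_j\psi_l$ has a nonnegative definite estimator $\widehat V_n$ with ${\rm E}_G|\widehat v_{jl,n}-v_{jl}|\le Kn^{-\delta}$.

Here $v_j=v_{jj}$. The biases are unrestricted and $V$ may be singular.

For an example, let each candidate be a function of a bounded number of sample means. Suppose the first two derivatives of these functions, and the eighth moments of the variables being averaged, are uniformly bounded. Taylor's formula then gives (C1)–(C2) with $\delta=1/2$, where $\widehat V_n$ is the empirical covariance matrix of the estimated influence values. This covers maximum likelihood in exponential families, if the map from means to focus is suitably modified outside a compact set containing the possible means. The class $\mathcal G$ may be fully nonparametric.

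Dividing the focus by $K$, we take $K=1$ in all constructions and proofs. The letters $C$ and $c$ denote positive constants that do not depend on $G$, $n$ or $N$. In Section 3 they do not depend on $k$ either.

For a fixed vector $a$ with $\sum|a_j|\le2$, (C1) gives
$$
\|a^\top\xi_n\|_4\le C,\qquad |{\rm E}\,a^\top\xi_n|+|{\rm E}(a^\top\xi_n)^2-a^\top Va|\le Cn^{-\delta}.\tag{2.1}
$$
For centred i.i.d. $X_i$ with variance $\sigma^2>0$, the inequality of Nagaev (1965) states that
$$
\Big|\Pr\Big(n^{-1/2}\sum X_i\le t\Big)-\Phi(t/\sigma)\Big|\le \frac{C\,{\rm E}|X_1|^3}{\sqrt n\,(\sigma+|t|)^{3}}.
$$
Combining it with Markov's inequality for the remainder, we get
$$
\Pr(|a^\top\xi_n|>t+u)\le2\exp\Big(-\frac{t^2}{2a^\top Va}\Big)+Cn^{-\delta}u^{-4},\qquad 0<u\le\min(t,1).\tag{2.2}
$$

Finally, let $\chi$ be the odd function with $\chi'(x)=\min\{1,(2-|x|)_+\}$, and put $\chi_h(x)=h\chi(x/h)$. Then $|\chi_h|\le3h/2$ and $0\le\chi_h'\le1$, the derivative $\chi_h'$ is $1/h$-Lipschitz, and $|\chi_h(x)-x|\le|x|\mathbf 1\{|x|>h\}$.

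## 3. Long Lists of Candidates

### 3.1. The estimator

Fix an integer $L\ge2$ and put
$$
\gamma=2^{-L},\qquad \Lambda=8\sqrt L,\qquad \varepsilon_r=2^{-r},\qquad \beta_r=2^r\log(k/\gamma).
$$
For $n=1$ use $\widehat\mu_{0,1}$. For $n\ge2$, split the data into a pilot sample of size $m=\lceil\gamma n\rceil$ and a main sample of size $n'=n-m\ge m$. The first three steps use the pilot sample only.

*Step 1: Screening.* Candidate $j$ survives if $\sqrt m\,|\widehat\mu_{j,m}-\widehat\mu_{0,m}|\le\Lambda$. Candidate 0 always survives.

*Step 2: Drawing.* For $r=1,\ldots,L$, draw a survivor $J_r$ with probability proportional to $\exp(-\beta_r\widehat v_{jj,m})$.

*Step 3: Descent.* For weight vectors write $\langle f,g\rangle=f^\top\widehat V_mg$ and $|f|^2=\langle f,f\rangle$. Let $e_j$ be the unit vectors, and start from $f_0=e_0$. Given $f_{r-1}$, put
$$
d_r=|e_{J_r}-f_{r-1}|,\qquad w_r=\min(1,\varepsilon_{r-1}/d_r^2).
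$$
Let $f_r$ be whichever of $f_{r-1}$ and $(1-w_r)f_{r-1}+w_re_{J_r}$ has the smaller norm, and put $S_r=f_r-f_{r-1}$.

*Step 4: Limited translation.* Let $\widehat{\boldsymbol\mu}$ be the vector of candidate estimates from the main sample, and let $h_r=\Lambda\sqrt{\varepsilon_{r-1}}$. The estimator is
$$
\widehat\mu_n=\widehat\mu_{0,n'}+\frac1{\sqrt{n'}}\sum_{r=1}^L\chi_{h_r}\big(\sqrt{n'}\,S_r^\top\widehat{\boldsymbol\mu}\big).\tag{3.1}
$$
Averaging over the draws and over orderings of the data removes the randomness and cannot increase the risk.

Stage $r$ seeks the smallest attainable variance to precision $2^{-r}$. A finer stage picks a biased candidate more often, about in proportion to $2^r$. But the damage it can do is only about $2^{-r}$. The next two lemmas make these statements precise.

### 3.2. The oracle inequality

Let $n\ge n_0=(k/\gamma)^{11/\delta}$, so that $m^{-\delta}\le(\gamma/k)^{10}$. Let $\Omega$ be the event that all entries of $\widehat V_m-V$ are at most $\tau=\gamma^2/k$ in absolute value. By (C2), $\Pr(\Omega^c)\le\gamma$.

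Write $v_*=n\,{\rm mse}_n^*\le1$. Call candidate $j$ *good at stage $r$* if
$$
nb_j^2\le\gamma\quad\text{and}\quad v_j\le v_*+\varepsilon_r,
$$
and *bad* otherwise. Define
$$
Z_r(y)=\sum_j\frac{e^{-\beta_rv_j}}{1+yb_j^2},\qquad p_{r,n}=\log Z_r(\gamma^2n)-\log Z_r(n/\gamma).
$$

**Lemma 1.** *Under* (C1)–(C2), *for $n\ge n_0$ we have $\Pr(\Omega,\ J_r\text{ is bad})\le C(p_{r,n}+\gamma)$. Moreover $\sum_{n\ge1}p_{r,n}/n\le CL\beta_r$.*

**Proof.** Let $q$ be the probability vector proportional to the terms of $Z_r(\gamma^2n)$. If $nb_j^2>\gamma$, the $j$th term of $Z_r(n/\gamma)$ is at most $5/8$ of the $j$th term of $Z_r(\gamma^2n)$. Hence
$$
\tfrac38\,q\{j:nb_j^2>\gamma\}\le1-Z_r(n/\gamma)/Z_r(\gamma^2n)\le p_{r,n}.
$$
The oracle's candidate has $v_j\le v_*$ and $nb_j^2\le1$, so $Z_r(\gamma^2n)\ge e^{-\beta_rv_*}/2$. Therefore
$$
q\{j:v_j>v_*+\varepsilon_r\}\le2ke^{-\beta_r\varepsilon_r}=2\gamma .
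$$
Thus $q({\rm bad})\le C(p_{r,n}+\gamma)$. For the first claim we may assume $q({\rm bad})\le1/2$, since otherwise it is trivial.

Put $u_j=(1+\gamma^2nb_j^2)\mathbf 1\{j\text{ survives}\}$. Since $\beta_r\tau\le1$, on $\Omega$ the conditional probability of a bad draw is at most
$$
e^2\sum_{j\ {\rm bad}}q_ju_j\Big/\sum_jq_ju_j .
$$
A survivor has $\sqrt m|b_j|\le\Lambda+|\xi_{j,m}-\xi_{0,m}|$. As $\gamma^2n\le\gamma m$ and $\gamma\Lambda^2\le C$, this gives ${\rm E}u_j\le C$ for every $j$.

By (2.2), a good candidate fails to survive with probability at most $2e^{-(\Lambda-2)^2/8}+Cm^{-\delta}\le C\gamma$. If $\sum q_ju_j<1/4$, then the good non-survivors have $q$-mass at least $1/4$. By Markov's inequality this has probability at most $C\gamma$. Consequently
$$
\Pr(\Omega,\ J_r\text{ is bad})\le4e^2\sum_{j\ \rm bad}q_j{\rm E}u_j+C\gamma\le C(p_{r,n}+\gamma).
$$

For the second claim, $\log Z_r$ is nonincreasing and stays between $-\beta_r$ and $\log k$, because $b_0=0$ and $v_0\le1$. So $p_{r,n}=\nu((\gamma^2n,n/\gamma])$ for a measure $\nu$ of total mass at most $2\beta_r$. For each $y$, the sum of $1/n$ over those $n$ with $\gamma^2n<y\le n/\gamma$ is at most $1+3\log(1/\gamma)$. Integrating with respect to $\nu$ completes the proof. ∎

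**Lemma 2.** *Assume* (C1)–(C2) *and $n\ge n_0$. Let $s\in\{0,\ldots,L\}$ be the largest number such that $J_1,\ldots,J_s$ are good at their stages. On $\Omega$,*
$$
n'\,{\rm E}\{(\widehat\mu_n-\mu)^2\mid\text{pilot sample, draws}\}\le v_*+C\Lambda^2\varepsilon_s .
$$

**Proof.** All expectations are conditional, so the $f_r$ are fixed. At every stage, good or bad, Step 3 gives $|S_r|^2\le w_r^2d_r^2\le\varepsilon_{r-1}$. It also gives $\langle f_{r-1},S_r\rangle\le0$, because the norm does not increase. For $r>s$ it follows that
$$
\langle f_s,S_r\rangle\le|f_{r-1}-f_s|\,|S_r|\le4\sqrt{\varepsilon_s\varepsilon_{r-1}}.\tag{3.2}
$$

Next we show by induction that $|f_r|^2\le v_*+\tau+\varepsilon_r$ for $r\le s$. This holds for $r=0$. For the induction step,
$$
\begin{aligned}
|f_r|^2&\le(1-w_r)|f_{r-1}|^2+w_r|e_{J_r}|^2-w_r(1-w_r)d_r^2\\
&\le v_*+\tau+w_r\varepsilon_r+(1-w_r)(\varepsilon_{r-1}-w_rd_r^2),
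\end{aligned}
$$
and the last product is zero by the choice of $w_r$.

Let $x_j=\sqrt{n'}b_j$, let $\xi$ be the vector of the $\xi_{j,n'}$ in the main sample, and put $T_r=S_r^\top(x+\xi)$. Then $\sqrt{n'}(\widehat\mu_n-\mu)=M+H_1+H_2$, where
$$
M=f_s^\top(x+\xi),\qquad H_1=\sum_{r\le s}\{\chi_{h_r}(T_r)-T_r\},\qquad H_2=\sum_{r>s}\chi_{h_r}(T_r).
$$
For $r\le s$, the vector $f_r$ is a convex combination of $e_0$ and good candidates, so $|f_r^\top x|\le\sqrt\gamma$. By (2.1),
$$
{\rm E}M^2\le v_*+\varepsilon_s+C\gamma .
$$

For $r\le s$ we also have $|S_r^\top x|\le2\sqrt{\varepsilon_{r-1}}$ and $S_r^\top VS_r\le2\varepsilon_{r-1}$. Applying (2.2) with $u=\sqrt{\varepsilon_{r-1}}$ gives
$$
\Pr(|T_r|>h_r)\le2e^{-(\Lambda-3)^2/4}+C\gamma^8\le C\gamma^8 .
$$
Since $\|T_r\|_4\le C$, we obtain $\|H_1\|_2\le CL\gamma^2\le C\gamma$.

Clearly $|H_2|\le C\Lambda\sqrt{\varepsilon_s}$. It remains to bound ${\rm E}MH_2$, for which the Cauchy–Schwarz inequality is too crude. The bias part of $M$ contributes at most $\sqrt\gamma\cdot C\Lambda\sqrt{\varepsilon_s}\le C\Lambda\varepsilon_s$.

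For the noise part, fix $r>s$ and put $A_i=f_s^\top\psi(Y_i)$ and $B_i=S_r^\top\psi(Y_i)$. Dropping the remainders in (C1) changes ${\rm E}\{f_s^\top\xi\,\chi_{h_r}(T_r)\}$ by at most $C\Lambda n'^{-\delta}$. Let $U_i=S_r^\top x+n'^{-1/2}\sum_{i'\ne i}B_{i'}$, which is independent of $Y_i$. What remains equals
$$
\sum_i\frac1{\sqrt{n'}}{\rm E}\Big[A_i\Big\{\chi_{h_r}\Big(U_i+\frac{B_i}{\sqrt{n'}}\Big)-\chi_{h_r}(U_i)\Big\}\Big]
=f_s^\top VS_r\;{\rm E}\chi_{h_r}'(U_1)+O\Big(\frac1{h_r\sqrt{n'}}\Big).
$$
By (3.2) and $0\le\chi'\le1$, we conclude that
$$
{\rm E}\{f_s^\top\xi\,\chi_{h_r}(T_r)\}\le4\sqrt{\varepsilon_s\varepsilon_{r-1}}+C\gamma^2 .
$$
Summing over $r>s$ gives at most $C\varepsilon_s$. Collecting terms, and using $\gamma\le\varepsilon_s$, proves the lemma. ∎

**Theorem 1.** *Assume* (C1)–(C2). *For $k,N\ge2$, let $L=\lceil\log_2(4+\log N/\log k)\rceil$. Then the estimator* (3.1) *satisfies*
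$$
\sup_{G\in\mathcal G}{\rm Reg}_N(G)\le C\,L^3(\log k+L),
$$
*where $C$ depends only on $K$ and $\delta$.*

**Proof.** The conditional risk of (3.1) is always at most $C\Lambda^2/n$. The sample sizes below $n_0$ therefore contribute at most $C\Lambda^2\log(k/\gamma)$.

For $n\ge n_0$ we have $n/n'\le1+C\gamma$, and
$$
\varepsilon_s\le\gamma+\sum_r\varepsilon_{r-1}\mathbf 1\{J_r\text{ is bad}\}.
$$
Lemmas 1 and 2, with $\Pr(\Omega^c)\le\gamma$, give
$$
n({\rm mse}_n-{\rm mse}_n^*)\le C\Lambda^2\Big(\gamma+\sum_{r=1}^L\varepsilon_rp_{r,n}\Big).
$$
Divide by $n$ and sum. Since $\varepsilon_r\beta_r=\log(k/\gamma)$, Lemma 1 yields
$$
{\rm Reg}_N\le CL\{\gamma\log N+L^2\log(k/\gamma)\}.
$$
The choice of $L$ makes $\gamma\log N\le\log k$, and the result follows. ∎

### 3.3. How long can the list be?

We need the van Trees inequality (Gill and Levit (1995)). Consider a smooth one-parameter family with information $I(\theta)$, and a smooth prior density $\omega$ that vanishes at the ends of its supporting interval. The Bayes risk for estimating $\mu(\theta)$ is then at least
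$$
\Big(\int\mu'\omega\Big)^2\Big/\Big(n\int I\omega+\int\omega'^2/\omega\Big).\tag{3.3}
$$
For the squared cosine density on an interval of length $a$, the last integral is $4\pi^2/a^2$.

For an infinite list and a nondecreasing sequence $k_n\ge2$, let the oracle at sample size $n$ use the first $k_n$ candidates. We say that the list satisfies (C1)–(C2) if all its initial segments do, with the same constants.

**Theorem 2.** (a) *For every $k\ge2$ there is a list of $k$ candidates, satisfying* (C1)–(C2) *with absolute constants, for which every procedure has $\sup_G{\rm Reg}_N\ge2\log(k-1)-5$ when $N\ge k^2$.*

(b) *The oracle can be matched at almost all sample sizes, for every infinite list satisfying* (C1)–(C2), *if and only if $\log k_n=o(\log n)$.*

**Proof.** Let $\mathcal G=\{{\rm N}(\mu,1):0\le\mu\le1\}$, with the sample mean as candidate 0. A model with a prescribed mean gives a constant estimator, with $\psi_j=0$.

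Let $A$ and $h$ be positive integers and $a=A^{-1/2}$. Suppose that from sample size $A$ onwards the list contains the constants $a/h,2a/h,\ldots,a$. For $\mu\in[0,a]$ and $n\ge A$ we then have ${\rm mse}_n^*\le a^2/h^2$. By (3.3), with $N\ge h^2A$,
$$
\sup_G{\rm Reg}_N\ge\sum_{n=A}^{h^2A}\Big(\frac1{n+4\pi^2A}-\frac1{h^2A}\Big)\ge2\log h-5.\tag{3.4}
$$
Taking $A=1$ and $h=k-1$ proves (a).

Suppose $\log k_n\ne o(\log n)$. Choose $\alpha>0$ and $n_i\to\infty$ with $k_{n_i}-k_{n_{i-1}}\ge n_i^\alpha$. Fill the corresponding positions in the list with the grid having $A=n_i$ and $h=\lceil n_i^\alpha\rceil$, repeating entries if needed. Along $N=h^2n_i$, (3.4) gives
$$
\liminf\ \sup_G{\rm Reg}_N/\log N\ge2\alpha/(1+2\alpha)>0 .
$$

Conversely, suppose $\log k_n=o(\log n)$, and put $N_i=2^{2^i}$. For $N_{i-1}<n\le N_i$, use the estimator of Theorem 1 with $N=N_i$ and $k=k_{N_i}$. Enlarging the list only lowers the benchmark. Since $x\log^3(1/x)\to0$ as $x\to0$, block $i$ contributes $o(2^i)$, uniformly in $G$. The total up to $N$ is thus $o(\log N)$. ∎

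## 4. The Exact Price for a Fixed List

In this section $k$ is fixed, and constants may depend on it.

### 4.1. Upper bound

For $n<16$ use $\widehat\mu_{0,n}$. Otherwise put
$$
\ell=\ell_n=\log\log n,\qquad \eta=\ell^{-1/8},\qquad\lambda=\sqrt{2\ell}+1 .
$$
Compute $\widehat V$ from the first $\lceil\sqrt n\rceil$ observations, and the estimates $\widehat\mu_j$ from the rest. Write $\widehat v_j=\widehat v_{jj}$ and $D_j=\sqrt n(\widehat\mu_j-\widehat\mu_0)$. Let $\widehat A=\{j:|D_j|\le\ell\}$, and let $J$ minimise $\widehat v_j$ over $\widehat A$. Ties are always broken by the smallest index. The estimator has two cases.

*Case (a).* Some $l\in\widehat A$ has $\widehat v_{Jl}<\widehat v_J-\eta$. Take the first such $l$, put $\widetilde D=D_J+\frac\eta4(D_l-D_J)$, and report $\widehat\mu_0+n^{-1/2}\chi_{\ell^{1/4}}(\widetilde D)$.

*Case (b).* There is no such $l$. Report $\widehat\mu_J$ if
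$$
|D_J-D_l|\le\lambda(\widehat v_l-\widehat v_J+3\eta)^{1/2}\quad\text{for all }l\in\widehat A,\tag{4.1}
$$
and report $\widehat\mu_0$ otherwise.

In case (a), mixing two candidates lowers the variance enough to pay for a cautious truncation. In case (b), the variance of a difference is essentially bounded by the difference of the variances. This will make the costs of successive model failures telescope.

For $\varepsilon>0$ let $\Delta_\varepsilon(G)=v_0-\min\{v_j:|b_j|\le\varepsilon\}$, which is at most $v_0-\min_jv_j$.

**Theorem 3.** *Assume* (C1)–(C2), *with $k$ fixed. For every $\varepsilon>0$ the estimator above, which depends on neither $N$ nor $\varepsilon$, satisfies*
$$
{\rm Reg}_N(G)\le2\Delta_\varepsilon(G)\log\log N+o(\log\log N),
$$
*uniformly over $G\in\mathcal G$.*

**Proof.** Write $x_j=\sqrt nb_j$ and $\xi_j=\sqrt n(\widehat\mu_j-\mu-b_j)$. The omitted observations affect only the constants in (2.1) and (2.2). By loss we mean $n(\widehat\mu_n-\mu)^2$, which never exceeds $(|\xi_0|+2\ell)^2$. Any fixed number of initial sample sizes can therefore be ignored, and we take $n$ large.

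Call a sequence $a_n$ *negligible* if it does not depend on $G$ and $\sum a_n/n<\infty$. Any power of $\ell$ multiplied by $n^{-c}$, $e^{-c\ell^2}$ or $e^{-\ell-c\sqrt\ell}$ is negligible.

Let $\Omega$ be the event that all entries of $\widehat V-V$ are at most $n^{-\delta/4}$ in absolute value. Its complement has probability $O(n^{-\delta/4})$ and contributes negligibly. From now on we condition on the first $\lceil\sqrt n\rceil$ observations and assume $\Omega$.

*Quiet sample sizes.* Call $n$ quiet if every $j$ has $|x_j|\le1/\ell$ or $|x_j|\ge2\ell$. Let $A$ be the set of $j$ of the first kind, and $v_A=\min_{j\in A}v_j$. Then $n\,{\rm mse}_n^*\ge v_A$. By (2.2),
$$
\Pr(\widehat A\ne A)\le C(e^{-c\ell^2}+n^{-\delta}),
$$
so we may replace $\widehat A$ by $A$ at negligible cost. The index $J$ and the case are then fixed, and $v_J\le v_A+2n^{-\delta/4}$.

In case (a), the weight vector $a=e_J+\frac\eta4(e_l-e_J)$ satisfies
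$$
a^\top Va\le v_A-\eta^2/4+Cn^{-\delta/4},
$$
and its squared bias is at most $\ell^{-2}$. The truncation changes $\widetilde D$ by at most $\min(\widetilde D^2\ell^{-1/4},|\widetilde D|^3\ell^{-1/2})$. By (2.1) and Hölder's inequality it adds at most $C\ell^{-1/2}$ to the expected loss. As $\eta^2=\ell^{-1/4}$, the expected loss is below $v_A$ for large $n$.

In case (b), each $l\in A$ has
$$
{\rm Var}(\psi_l-\psi_J)\le\widehat v_l-\widehat v_J+3\eta .
$$
By (2.2) with $u=1/\ell$, condition (4.1) fails with probability at most $C(e^{-\ell-\sqrt{\ell/2}}+\ell^4n^{-\delta})$. The loss is at most
$$
(x_J+\xi_J)^2+\ell^2\mathbf 1\{\text{(4.1) fails}\}+\xi_0^2\mathbf 1\{|\xi_0|>\ell\}.
$$
Its expectation is at most $v_A+\sum_{j\in A}x_j^2$ plus a negligible term. For each $j$,
$$
\sum_n n^{-1}x_j^2\mathbf 1\{|x_j|\le1\}\le1 .
$$
Hence the quiet sample sizes contribute $O(1)$ to the regret.

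*Other sample sizes.* If $n\le N$ is not quiet, then $1/\ell_N<\sqrt n|b_j|<2\ell_N$ for some $j$. The sum of $1/n$ over these $n$ is at most $C\log\ell_N$.

Let $\Xi=\max_j|\xi_j|$. Taking $l=0$ in (4.1) shows that the loss is at most $C(\ell+\Xi^2)$. So, by (2.1), the event $\Xi>\ell^{1/3}$ contributes $O(1)$ to the expected loss. Suppose that $\Xi\le\ell^{1/3}$. In case (a), or if (4.1) fails, the loss is at most $C\ell^{2/3}$.

Suppose instead that we are in case (b) and (4.1) holds. Let $B_n=\{j:|x_j|\le\ell/2\}$, and let $i=i(n)$ minimise $v_j$ over $B_n$. We have $B_n\subset\widehat A$. Also $|x_J|\le C\sqrt\ell$, so $J\in B_n$ and $v_J\ge v_i$. Then (4.1) gives
$$
|x_J-x_l|\le\{2\ell(v_l-v_i)\}^{1/2}+C\ell^{7/16}\quad\text{for }l\in B_n.
$$
In particular $|x_J-x_i|\le C\ell^{7/16}$. So the loss is at most $x_i^2+C\ell^{15/16}$, and for a fixed constant $C_1$,
$$
|x_i-x_l|\le\{2\ell(v_l-v_i)\}^{1/2}+C_1\ell^{7/16}\quad\text{for all }l\in B_n.\tag{4.2}
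$$
Property (4.2) is not random. Call $n$ *exposed* if it holds and $n$ is not one of the ignored initial sample sizes. We have shown that
$$
{\rm Reg}_N\le\sum_{n\le N,\ n\text{ exposed}}b_{i(n)}^2+C\ell_N^{15/16}\log\ell_N+O(1).\tag{4.3}
$$

*Telescoping.* Let $i_1,\ldots,i_p$ be the distinct values of $i(n)$ in this sum, ordered by their last exposed sample sizes $n_1<\cdots<n_p$. Put $i_{p+1}=0$. The sum in (4.3) is at most $\sum_rn_rb_{i_r}^2$.

The sets $B_n$ decrease with $n$. Hence $i_{r+1}\in B_{n_r}$ and $v_{i_{r+1}}\ge v_{i_r}$. For $r<p$ we also have $i_r\notin B_{n_{r+1}}$, since otherwise $i_r$ would still be the minimiser. Together with (4.2) for $l=0$, this gives
$$
\sqrt{n_{r+1}}\,|b_{i_r}|>\ell_{n_{r+1}}/2,\qquad \sqrt{n_{r+1}}\,|b_{i_{r+1}}|\le C\ell_{n_{r+1}}^{1/2}.
$$
It follows that $|b_{i_{r+1}}|\le C\ell_{n_r}^{-1/2}|b_{i_r}|$. Using (4.2) at $n_r$ with $l=0$, we get $\sqrt{n_r}\,|b_{i_{r+1}}|\le C$. The last bound is trivial for $r=p$.

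Now apply (4.2) at $n_r$ with $l=i_{r+1}$:
$$
n_rb_{i_r}^2\le2\ell_N(v_{i_{r+1}}-v_{i_r})+C\ell_N^{15/16}.
$$
Summing over $r\le p\le k$ gives $2\ell_N(v_0-v_{i_1})+C\ell_N^{15/16}$. Finally, $|b_{i_1}|\le\ell_{n_1}/(2\sqrt{n_1})\le\varepsilon$ once enough initial sample sizes are ignored. Thus $v_0-v_{i_1}\le\Delta_\varepsilon(G)$. ∎

### 4.2. Lower bound

Fix $G_0\in\mathcal G$. Unless another distribution is indicated, quantities are now evaluated at $G_0$. Suppose that
$$
b_1=0,\qquad 0<v_{01}=v_1<v_0 .
$$
The two equalities hold when candidate 1 is the maximum likelihood estimator in a regular model containing $G_0$; see Section 2 of Jullum and Hjort (2017). Put $\kappa=v_0-v_1$. The functions $U=\psi_1/\sqrt{v_1}$ and $W=(\psi_0-\psi_1)/\sqrt\kappa$ are orthonormal. We assume the following.

**(C3)** For $(s,t)$ near zero, the distributions ${\rm d}G_{s,t}=\exp\{sU+tW-\Psi(s,t)\}\,{\rm d}G_0$ exist and belong to $\mathcal G$. Along this family $v_1$ is Lipschitz, and $\mu$ and $b_1$ are twice continuously differentiable. Their derivatives at zero are those given by the influence functions $\psi_0$ and $\psi_1-\psi_0$, so that
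$$
\mu(G_{s,t})=\mu(G_0)+s\sqrt{v_1}+t\sqrt\kappa+O(s^2+t^2),\qquad b_1(G_{s,t})=-t\sqrt\kappa+O(s^2+t^2).
$$

For example, (C3) holds when $G_0$ is exponential, candidate 1 is the exponential model, the focus is $\Pr(Y>y)$ for a fixed $y>0$, and $\mathcal G$ contains the tilted distributions.

**Theorem 4.** *Assume* (C1)–(C3), *with $G_0$ as above. Let $\mathcal G_N\subset\mathcal G$ contain all $G_{s,t}$ with $|s|,|t|\le N^{-1/3}$. Then, with the infimum taken over all sequences of estimators,*
$$
\inf\ \sup_{G\in\mathcal G_N}{\rm Reg}_N(G)\ge\{2(v_0-v_1)+o(1)\}\log\log N.\tag{4.4}
$$
*Suppose in addition that candidate 1 has the smallest variance among the candidates unbiased at $G_0$, and that all $b_j$ and $v_j$ converge uniformly on $\mathcal G_N$ to their values at $G_0$. Then equality holds in* (4.4), *and the estimator of Theorem 3 attains it.*

**Proof.** The second assertion follows from the first and Theorem 3, on taking $\varepsilon$ smaller than every nonzero $|b_j(G_0)|$.

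For the first, write $\ell=\log\log N$ and $h=N^{-1/3}$. We may assume that the procedure has regret at most $2\kappa\ell$ throughout $\mathcal G_N$. Give $s$ the squared cosine prior $\omega$ on $[-h,h]$, and let $P_t$ be the joint law of $s$ and a sample from $G_{s,t}$. Only $n\in[N^{3/4},N]$ will be used.

Let $\widetilde\mu_n=\mu(G_0)+\sqrt{v_1}\,n^{-1}\sum_{i\le n}U(Y_i)$. Under $G_{s,t}$ with $|s|,|t|\le h$, this estimator has
$$
\text{bias }-t\sqrt\kappa+O(h^2)\qquad\text{and variance }\{v_1+O(h)\}/n.\tag{4.5}
$$
At $t=0$, both $n\,{\rm mse}_n^*$ and $n$ times the risk of $\widetilde\mu_n$ are at most $v_1+CN^{-1/3}$. By (3.3), $n$ times the Bayes risk under $P_0$ is at least $v_1-CN^{-1/12}$. Put
$$
a_n=\int n({\rm mse}_n-{\rm mse}_n^*)_+(G_{s,0})\,\omega(s)\,{\rm d}s .
$$
The excess of an average risk over the Bayes risk equals the mean squared distance to the posterior mean. Applying this to both $\widehat\mu_n$ and $\widetilde\mu_n$, and using Markov's inequality, gives
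$$
P_0(E_n)\le2a_n+CN^{-1/12},\qquad\text{where }E_n=\{\sqrt n\,|\widehat\mu_n-\widetilde\mu_n|>1\}.
$$

Fix $\alpha\in(0,1)$; constants may now depend on it. The range $[N^{3/4},N]$ contains at least $c\log N$ disjoint blocks of the form $(\alpha M,M]$, and $\sum a_n/n\le2\kappa\ell$. So some block $B=(\alpha M,M]$ satisfies
$$
\frac1M\sum_{n\in B}P_0(E_n)\le\sum_{n\in B}\frac{P_0(E_n)}n\le\frac{C\ell}{\log N}.\tag{4.6}
$$

Take $t=\{2(1-\alpha)\ell/M\}^{1/2}$, which is below $h$ for large $N$, and let $p=1+\alpha/2$. The likelihood ratio $Q_n$ of $G_{s,t}^n$ to $G_{s,0}^n$ satisfies, uniformly in $|s|\le h$,
$$
\log{\rm E}_{s,0}Q_n^p=n\{\Psi(s,pt)-p\Psi(s,t)+(p-1)\Psi(s,0)\}=\tfrac12p(p-1)nt^2\{1+o(1)\}.
$$
Since $p(1-\alpha)<1-\alpha/2$, Hölder's inequality gives, for $n\in B$ and large $N$,
$$
P_t(E_n)\le\{P_0(E_n)(\log N)^{1-\alpha/2}\}^{1-1/p}.
$$
By (4.6) and concavity, $M^{-1}\sum_{n\in B}P_t(E_n)\to0$.

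On $B$ we have $\sqrt n\,t\ge c\sqrt\ell$. By (4.5), $(\widetilde\mu_n-\mu)/t\to-\sqrt\kappa$ in $P_t$-probability, uniformly over $n\in B$. Outside $E_n$, the estimator $\widehat\mu_n$ is within $o(t)$ of $\widetilde\mu_n$. Therefore
$$
\sum_{n\in B}\int{\rm mse}_n(G_{s,t})\,\omega(s)\,{\rm d}s\ge\{1-\alpha-o(1)\}M\kappa t^2=\{2\kappa(1-\alpha)^2-o(1)\}\ell .
$$
The oracle's total risk on $B$ is at most $\sum_{n\in B}1/n=O(1)$. Some $G_{s,t}\in\mathcal G_N$ thus has regret at least $\{2\kappa(1-\alpha)^2-o(1)\}\ell$. Letting $\alpha\to0$ proves (4.4). ∎

## 5. Concluding Remarks

The results are compatible with the classical impossibility theorems. The exceptional sample sizes depend on the unknown $G$, and any given $n$ is exceptional for some distributions. Nothing here guarantees oracle performance at one specified $n$, or shorter confidence intervals. The theorems bound how many sample sizes one distribution can spoil.

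Both estimators combine candidates, and they were designed for the proofs, with no attempt to optimise finite-sample constants. Like the FIC, they need only the candidate estimates and their estimated covariances, together with the scale bound $K$. Unlike the FIC, they use the covariances between different parametric candidates. These are what keep the leading constant in Theorem 3 from growing with the length of the list.

Three questions remain open. Theorems 1 and 2 differ by powers of $L$, and we do not know the exact order when $k$ and $N$ grow together. Conditions (C1)–(C2) exclude nonparametric estimators converging more slowly than $n^{-1/2}$, such as density estimators. Finally, we have treated a scalar focus only, and the corresponding price for the averaged criterion AFIC is unknown.
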